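# Two Directions Suffice: Tight Hardness of Time-Optimal Multi-Agent Path Finding on 2D Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Geft (2023) proved that time-optimal Multi-Agent Path Finding (MAPF) is NP-hard on 2D grids with holes, even with two teams of agents and three directions of motion. We show that two directions, right and down, suffice, and that holes are not needed. On obstacle-free grids with these two directions, it is NP-complete to decide whether two teams can achieve makespan 2, whether labeled agents can achieve makespan 3, and whether two teams can meet the shortest-path lower bound on flowtime. Both makespan values are the smallest hard ones for two directions. On grids with holes, the flowtime result holds even for a single team, under the usual rule that agents stay at their targets.

We also settle the case that Geft left open: flowtime for labeled agents with two directions. It is NP-complete, and it is W[1]-hard when parameterized by the allowed excess $\Delta$ over the lower bound, even without obstacles. For every fixed $\Delta$ it is solvable in polynomial time.

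## 1 Introduction

In Multi-Agent Path Finding (MAPF), agents on a graph must travel to their targets without colliding. The problem models robot fleets in warehouses and similar settings, where the graph is usually a 2D grid. We consider the two standard measures of time:

- *Makespan*, the latest arrival time of an agent.
- *Flowtime*, or *sum-of-costs*, the sum of the arrival times.

Both are NP-hard to optimize, so it is useful to know which features of an instance cause the difficulty. Natural candidates are opposing traffic, narrow corridors, long routes, and a large number of distinguishable agents. We show that the problem stays hard with no opposing traffic at all, and that the other features can largely be removed as well.

### Previous work and remaining questions

Time-optimal MAPF is NP-hard on planar graphs (Yu 2016), on grids with holes (Banfi et al. 2017), and on trees (Geft 2026). For makespan it is NP-hard on obstacle-free grids (Demaine et al. 2019).

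Our starting point is the theorem of Geft (2023). It shows that both objectives are NP-hard on grids with holes when only three directions are allowed. This holds for two teams of interchangeable agents. It also holds for deciding whether the flowtime can equal its shortest-path lower bound, in which case the solution is called *individually optimal*.

**Two directions.** For labeled agents that move only right and down, Geft (2023) finds an individually optimal solution in polynomial time if one exists. That paper leaves open the complexity of minimizing flowtime in this setting. It also asks whether the excess $\Delta$ over the lower bound is a useful parameter there.

Related hardness results concern other objectives or models: total distance with two directions (Geft and Halperin 2022), makespan and distance on planar acyclic digraphs (Tan and Bercher 2023), and vehicles with deadlines on fixed lanes (Dasler and Mount 2015). This leaves **(Q1)**: is time-optimal MAPF on grids hard with two directions, and how does its complexity depend on $\Delta$?

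**Short schedules.** Makespan minimization is hard for very small makespans on planar graphs (Fioravantes et al. 2024) and, with two teams, on general graphs (Tan and Grastien 2025). On obstacle-free grids, the smallest constant we know of is 26, for labeled agents and four directions (Eiben et al. 2023). Hence **(Q2)**: at what makespan does hardness begin on grids?

**One team.** With a single team, network flow minimizes the makespan (Yu and LaValle 2013). Flowtime is different when agents stay at their targets. Ma (2026) proved it NP-hard on general graphs and named planar graphs and grids as possible extensions. Hence **(Q3)**: is one team enough for hardness on grids?

### Contribution

We answer Q1 and Q3, and we answer Q2 exactly for two directions. Table 1 lists the hardness results.

| Variant | Closest earlier hardness result | This paper (2 directions) |
|---|---|---|
| one team, flowtime | general graphs (Ma 2026) | grids with holes, $\Delta=0$ |
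| two teams, flowtime | holes, 3 directions (Geft 2023) | no obstacles, $\Delta=0$ |
| two teams, makespan | holes, 3 directions, unbounded makespan (Geft 2023) | no obstacles, makespan 2 |
| labeled, makespan | no obstacles, 4 directions, makespan 26 (Eiben et al. 2023) | no obstacles, makespan 3 |
| labeled, flowtime | holes, 3 directions, $\Delta=0$ (Geft 2023) | no obstacles, unbounded $\Delta$; W[1]-hard in $\Delta$ |

*Table 1: Comparison with earlier work. Our results in the first four rows also hold with three or four directions.*

We complement these results with algorithms for two directions. The two makespan problems become polynomial if their bounds are lowered by one. Labeled flowtime is polynomial for each fixed $\Delta$, so $\Delta$ must be unbounded in the last row unless P = NP.

Several ingredients come from earlier work. Our one-team gadget uses two ideas of Ma (2026): a potential that rules out waiting, and an agent that closes a passage by stopping in it. Grouping agents by diagonals and choosing extreme paths greedily are due to Geft (2023). The counters in our W[1]-hardness proof are modeled on the non-decreasing counter machines of Bodlaender et al. (2021).

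## 2 Problem Definition

A *grid with holes* is the graph $G=(V,E)$ induced by the non-obstacle cells of an explicitly given rectangle. It is *obstacle-free* if it contains every cell. In a cell $(x,y)$, the column $x$ grows to the right and the row $y$ grows downward. We write $[n]=\{1,\dots,n\}$.

There are $N$ agents, with $N$ distinct starts and $N$ distinct targets. A cell may be both a start and a target. In each step, every agent stays in place or moves to an adjacent cell. Two agents may not occupy the same cell or exchange cells. An agent may enter a cell in the step in which another leaves it.

The *arrival time* of an agent is the time from which it stays at its target. It occupies that cell forever after. A *wait* is a step before arrival in which the agent does not move.

**Colored MAPF.** In *$k$-colored* MAPF, the agents and targets are split into $k$ teams, and an agent may finish at any target of its team. The problem is *anonymous* if $k=1$ and *labeled* if every team has one agent.

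**Levels and the lower bound.** The *level* of $(x,y)$ is $\ell(x,y)=x+y$. A path or solution is *monotone* if all its moves go right or down. Put
$$\Lambda=\sum_{\text{targets }g}\ell(g)-\sum_{\text{starts }s}\ell(s).$$
A step raises an agent's level by at most one. So every solution has flowtime at least $\Lambda$, with equality exactly when it is monotone and has no waits. The flowtime of a monotone solution is $\Lambda$ plus its number of waits.

The *lower bound cost* is the minimum, over all admissible assignments of targets, of the sum of the agents' shortest-path lengths. A solution with this flowtime is *individually optimal*. If some assignment can be realized by monotone paths, ignoring collisions, then the lower bound cost equals $\Lambda$.

We will often use one simple fact. Two disjoint monotone paths have the same left-to-right order on all levels that they share, because the difference of their columns changes by at most one per level.

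## 3 Hardness Results

**Theorem 1.** *The following problems are NP-complete when agents may move only right and down.*

*(i) Deciding whether an individually optimal solution exists, for anonymous MAPF on grids with holes and for 2-colored MAPF on obstacle-free grids.*

*(ii) Deciding whether makespan at most 2 is achievable, for 2-colored MAPF on obstacle-free grids.*

*(iii) Deciding whether makespan at most 3 is achievable, for labeled MAPF on obstacle-free grids.*

*(iv) Deciding, given $\Delta$, whether flowtime at most $\Lambda+\Delta$ is achievable, for labeled MAPF on obstacle-free grids. This problem is also W[1]-hard parameterized by $\Delta$.*

*Problems (i)–(iii) remain NP-complete if three or four directions are allowed.*

All these problems are in NP. In (i)–(iii) the time horizon is polynomial by definition, and the lower bound cost is a minimum-cost matching. In (iv), deleting the steps in which nobody moves leaves at most $\Lambda$ steps.

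**Base problems.** Planar 3-SAT is satisfiability for formulas with at most three literals per clause and a planar variable–clause incidence graph. It is NP-complete (Lichtenstein 1982). It remains so if each clause has two or three literals and each variable occurs twice with one sign and once with the other (Dahlhaus et al. 1994). Clique is NP-complete, and it is W[1]-hard parameterized by the clique size (Downey and Fellows 1995).

**Reduction outline.** Agents move in only two directions, but a constraint can propagate in all four. At a bend whose arms point right and down, an agent chooses an arm. At a bend whose arms point left and up, two arms compete for a cell. Parts (i)–(iii) use such bends to send truth values along the edges of a planar drawing. Part (iv) instead encodes a number by which agent in a group waits.

### 3.1 A planar network

A *tile* is a copy of the square $[-20,20]^2$ with at most one *port* on each side, within distance 4 of that side's midpoint. We use finitely many kinds of tiles. They will be translated but never rotated.

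**Lemma 1.** *Consider a loopless plane graph of maximum degree four. Suppose each vertex is given a tile, together with a bijection from its edges to the tile's ports that preserves clockwise order. In polynomial time, we can place the tiles in a grid of polynomial size and draw the edges as rectilinear paths between their ports so that:*

- *each path leaves its tiles perpendicularly;*
- *each straight piece has length at least 10;*
- *any two tiles or straight pieces that are not consecutive along a path are at distance at least 10.*

*Proof.* Subdivide parallel edges and treat components separately. A plane graph of maximum degree four has an orthogonal grid drawing of polynomial size that preserves its embedding, computable in polynomial time (Tamassia 1987). Scale this drawing by a large constant. Erase a large square around each vertex and put the tile at its center.

The edges meet the boundary of the square in the same cyclic order as their ports. They can therefore be joined to their ports by disjoint rectilinear paths in the surrounding annulus. Only finitely many local situations occur, so one scaling constant gives the required spacing in all of them. ∎

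**Curves and bits.** Let $\phi$ be a Planar 3-SAT formula. Repeat literals so that each clause has exactly three, and discard unused variables. From a plane drawing of the incidence graph, form the following *curves*.

- Each variable becomes a small red closed curve.
- Each clause becomes three red *strands*, numbered 1, 2, 3, that run from a common *fork* to a common *join*. Let the clause's three incidence edges end as parallel segments, and lay each strand across all three.
- Each incidence edge becomes a thin blue closed curve around it, called a *connector*. It crosses its variable's curve twice and each strand of its clause twice.

There are no other crossings. Fix a direction of traversal for each curve, with strands going from fork to join.

Each curve will carry a bit, and each crossing forbids one pair of bits. For the connector of the $j$th literal of a clause, the forbidden pairs are as follows.

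| Curve crossed | Connector's bit | Red curve's bit |
|---|---|---|
| the variable's curve | 1 | the value that makes the literal false |
| strand $j$ | 0 | 1 |
| either other strand | 1 | 1 |

**The drawing.** At each crossing, each of the two curves gets an *entrance* and an *exit*. If the curve's bit in the forbidden pair is 1, the entrance is the side from which the traversal arrives. Otherwise it is the side by which the traversal leaves. The two entrances are consecutive in the cyclic order. We can therefore assign them to the left and top ports of a *crossing tile*, with each exit on the side opposite its entrance. The inside of this tile is specified later.

A fork is a T-shaped tile with left, right and bottom ports. A join is a T-shaped tile with left, top and right ports. On each strand we also put one tile consisting of a horizontal segment traversed leftward. Now apply Lemma 1.

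Direct every unit edge of the drawing right or down. Call it *forward* if this agrees with the traversal of its curve, and *backward* otherwise. Every closed curve has edges of both kinds. So does every strand, since it runs forward at its crossings and backward in its extra tile. A bend outside the tiles is a *source* if both its edges leave it, and a *sink* if both enter it.

A *flow* assigns nonnegative integers to the edges outside the crossing tiles, subject to two rules:

- Outflow minus inflow is $1$ at a source, $-1$ at a sink, and $0$ at any other cell.
- At each crossing, each curve has the same value at its entrance and its exit.

A flow is *proper* if at no crossing both curves have positive value.

**Lemma 2.** *Flows exist, and every flow has values in $\{0,1\}$. A proper flow exists if and only if $\phi$ is satisfiable.*

*Proof.* Along a curve, a flow is constant on each maximal run of forward or backward edges. Consecutive runs meet at a source or sink, so their values sum to one. Hence the curve has some value $z$ on its forward edges and $1-z$ on its backward edges. Both kinds occur, so $z\in\{0,1\}$. This is the bit of the curve.

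At a fork or join, two strands are forward and one is backward, and conservation reads $z_1+z_2+z_3=1$. Thus flows correspond exactly to choices of bits in which one strand of each clause has bit 1. By the choice of entrances, a curve has value 1 at a crossing exactly when its bit is the one in the forbidden pair. So a flow is proper exactly when it avoids all forbidden pairs.

Suppose it does, and let $j$ be the strand of a clause with bit 1. Then connector $j$ has bit 1, so the $j$th literal is true under the variables' bits. Conversely, given a satisfying assignment, choose one true literal in each clause. Give bit 1 to its strand and its connector, and bit 0 to the clause's other strands and connectors. No forbidden pair occurs. ∎

### 3.2 Individually optimal solutions for one team

Use the following crossing tile when the red curve is horizontal. When it is vertical, exchange $x$ and $y$.

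```
  x = -5 -4 -3 -2 -1  0  1  2  3
y=-5   #  #  #  #  #  .  #  #  #
y=-4   #  #  #  #  #  .  #  H  #
y=-3   #  #  #  #  #  .  #  .  #
y=-2   #  #  #  #  #  E  #  .  #
y=-1   #  #  #  #  #  .  #  .  #
y= 0   .  D  .  .  .  o  .  o  .
y= 1   #  .  #  #  #  #  #  #  #
```

*Figure 1: The center of the crossing tile. Obstacles are marked #. The four corridors that reach the border continue straight to the ports.*

Three agents start in the tile: $D$ at $(-4,0)$, $E$ at $(0,-2)$, and $H$ at $(2,-4)$. Its three targets are $(0,-2)$, $(0,0)$ and $(2,0)$. Outside the tiles, put a start at each source and a target at each sink. All cells off the drawing are obstacles.

*Proof of Theorem 1(i).* Take a flow. Every agent that starts at a source or leaves a crossing tile follows the flow to the next sink or crossing tile. Outside the crossing tiles these routes are disjoint. In a tile with red value $a$ and blue value $b$, the agents move as follows, without waiting.

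| $(a,b)$ | $D$ | $E$ | $H$ | Incoming agent |
|---|---|---|---|---|
| $(0,0)$ | to $(0,0)$ | stays | to $(2,0)$ | none |
| $(0,1)$ | exits at the bottom | to $(0,0)$ | to $(2,0)$ | to $(0,-2)$ |
| $(1,0)$ | to $(2,0)$ | stays | exits on the right | to $(0,0)$ |

None of these cases has a collision. In the last one, $H$ passes $(2,0)$ at time 4 and $D$ arrives there at time 6. Incoming agents start outside the tile, so they arrive after their way is clear. A proper flow thus gives a solution of flowtime $\Lambda$.

If collisions are ignored, the case $(1,1)$ can be routed too: proceed as for $(0,1)$, but let $H$ exit and send the agent from the left to $(2,0)$. Since a flow always exists, the lower bound cost is $\Lambda$.

Conversely, consider a solution of flowtime $\Lambda$, with any directions allowed. It is monotone and has no waits. For a crossing tile, let $a,a'$ count the agents that use its red entrance and exit, and let $b,b'$ be the blue counts. The tile has as many starts as targets, so $a+b=a'+b'$.

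We claim that $b\ge1$ implies $a'=0$. An agent entering from the top must reach $(0,-2)$. So $E$ leaves that cell, and it reaches $(0,0)$ at time 2. If it went on, it would be at $(2,0)$ at time 4, and so would $H$. Hence $E$ stops at $(0,0)$ at time 2, before any other agent can get there. Then only $H$ can fill the target $(2,0)$, and nobody exits on the right.

It follows that $a'\le a$ in every tile: by the claim if $b\ge1$, and by conservation if $b=0$. Now count the agents that enter and leave the red part of the drawing outside the crossing tiles. This gives
$$\sum_{\text{crossings}}(a-a')=\#\text{red sources}-\#\text{red sinks}.$$
The same count applied to any flow shows that the right side is zero. Therefore $a'=a$ and $b'=b$ in every tile. The numbers of agents that use each edge thus form a flow, which is proper by the claim. By Lemma 2, $\phi$ is satisfiable.

For the obstacle-free version, replace each obstacle by a start and a target of a second team. The lower bound cost is still $\Lambda$. A solution of that cost is monotone, and the second team has the same total level at the beginning and the end. So none of its agents moves, and they act as obstacles. ∎

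### 3.3 Makespan 2 for two teams

This time the crossing tile is a plain crossing of two straight segments. For each cell $v$ on a red curve, create a red *node* at $2v$. For each cell $v$ on a blue curve, create a blue node at $2v+(1,1)$. Each node holds a start of its color unless it is a sink, and a target of its color unless it is a source. There are no obstacles.

Each edge of the drawing becomes a straight segment of length 2. The following properties hold.

- Two distinct nodes of one color are within distance 2 only if such a segment joins them.
- No midpoint of a segment is a node, since its coordinates have different parities.
- Two segments share a midpoint exactly when they come from the red edge leaving a crossing cell and the blue edge entering it.

*Proof of Theorem 1(ii).* Given a proper flow, move an agent along each segment of value 1, and let all other agents stay. By conservation, each target is filled exactly once at time 2. At time 1 the moving agents are on midpoints, which are distinct because the flow is proper. This is a monotone solution of makespan 2.

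Conversely, take a solution of makespan at most 2, with any directions allowed. Each agent either ends at its own node or traverses one segment, in which case it is on the midpoint at time 1. Give each edge the number of agents that traverse it rightward or downward, minus the number that traverse it the other way. These values obey both rules for a flow.

They are also nonnegative. No agent ends at a source or starts at a sink, so the edges at sources and sinks have nonnegative values. The value is constant along each maximal run of forward or backward edges, and each such run has a source or sink at one end.

Finally, positive values on both curves at a crossing would put two agents on one midpoint at time 1. So the flow is proper, and $\phi$ is satisfiable. ∎

### 3.4 Makespan 3 for labeled agents

We use the restricted form of Planar 3-SAT. After renaming literals, each variable occurs twice positively and once negatively.

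Every agent will have a monotone route of length 2 or 3, and there will be no obstacles. A detour in a grid adds at least two moves. Hence every solution of makespan at most 3 is monotone, whichever directions are allowed.

**Wires.** A *wire* is a sequence of distinct cells, called *slots*. Each pair of consecutive slots has one *link agent*, of one of two types. Here $e$ is $(1,0)$ or $(0,1)$.

| Pair of slots | Start | Planned cell at time 2 | Target |
|---|---|---|---|
| $v,\ v+e$ | $v$ | $v+e$ | $v+2e$ |
| $v+(1,0),\ v+(0,1)$ | $v$ | $v+(1,1)$ | $v+(2,1)$ |

At time 1 a link agent must be in one of its two slots. From either slot it can continue through its planned cell to its target.

A wire has one more slot than it has link agents. So *other agents cannot occupy both end slots of a wire at time 1*. On the other hand, the link agents can leave either chosen end slot free.

**Clause tile.** One wire begins with $(1,0),(2,0),\dots$ and another with $(0,1),(0,2),\dots$. If the clause has three literals, a third wire begins with $(0,0),(-1,0),\dots$. A *clause agent* starts at $(0,0)$. Its target is $(1,1)$ for three literals and $(2,1)$ for two.

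The possible cells of the clause agent at time 1 are exactly the end slots of these wires. Its planned cell at time 2 is $(0,1)$ if it waited in the first step, and $(1,1)$ otherwise.

**Variable tile.** The wire of the negative occurrence begins with $(0,0),(-1,0),\dots$. The wires of the positive occurrences begin with $(2,0),(3,0),\dots$ and with $(1,-1),(2,-2),(2,-3),(2,-4),\dots$. There are three further agents, with two planned schedules.

| Agent | Start | Times 1, 2 if true | Times 1, 2 if false | Target |
|---|---|---|---|---|
| $X$ | $(0,-1)$ | $(0,0),(0,1)$ | $(1,-1),(1,0)$ | $(1,1)$ |
| $Y$ | $(0,0)$ | $(1,0),(1,0)$ | $(1,0),(2,0)$ | $(2,0)$ |
| $Z$ | $(2,-1)$ | $(2,-1),(2,0)$ | $(2,0),(2,1)$ | $(2,1)$ |

**Layout.** Apply Lemma 1 to the incidence graph. Any cyclic order of edges can be accommodated, since the ports of a clause are interchangeable, and so are the two positive ports of a variable. The cells of each drawn edge become the slots of a wire, with two changes at bends. Take the bend as the origin.

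- If the arms point right and down, omit $(0,0)$.
- If the arms point left and up, replace $(-1,0),(0,0),(0,-1)$ by the single slot $(-1,-1)$.

Table 2 lists the occupied cells near each bend and tile. An arrow denotes the run of cells that begins at the given cell and continues in that direction.

| Place | Time 0 | Time 2 (planned) | Time 3 |
|---|---|---|---|
| arms left and down | (−1,0)←, (0,0)↓ | (0,0)←, (0,1)↓ | (1,0)←, (0,2)↓ |
| arms right and down, or 2-literal clause | (0,0), (1,0)→, (0,1)↓ | (1,1), (2,0)→, (0,2)↓ | (2,1), (3,0)→, (0,3)↓ |
| arms left and up | (−3,0)←, (0,−3)↑, (−2,−1), (−1,−2) | (−2,0)←, (0,−2)↑, (−1,0), (0,−1) | (−1,0)←, (0,−1)↑, (0,0), (1,−1) |
| 3-literal clause | (−1,0)←, (1,0)→, (0,1)↓, (0,0) | (0,0)←, (2,0)→, (0,2)↓, and (0,1) or (1,1) | (1,0)←, (3,0)→, (0,3)↓, (1,1) |
| variable, link agents only | (−1,0)←, (2,0)→, (2,−3)↑, (1,−2) | (0,0)←, (3,0)→, (2,−2)↑, (2,−1) | (1,0)←, (4,0)→, (2,−1)↑, (3,−1) |

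*Table 2: Local positions. The fourth kind of bend is the first with $x$ and $y$ exchanged.*

The cells within each entry are distinct. Those in the last row also differ from the cells of $X,Y,Z$ at the same time, in both schedules. Along a straight piece, the link agents' positions at these times are translates of their starts. The spacing in Lemma 1 excludes all other coincidences. So the starts are distinct, the planned cells at time 2 are distinct, and the targets are distinct.

*Proof of Theorem 1(iii).* Given a satisfying assignment, use the corresponding schedule in each variable tile. At time 1, the slots occupied by $X,Y,Z$ are exactly the end slots of the wires of false literals. Each clause agent takes the end slot of the wire of a true literal. At most one end of each wire is now taken, so its link agents can occupy distinct free slots. All agents then go to their planned cells and on to their targets. There are no collisions.

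Conversely, take a solution of makespan at most 3. Call a variable true if its agent $X$ is at $(0,0)$ at time 1. In that case $X$ occupies the end of the negative wire.

Otherwise $X$ is at $(1,-1)$ at time 1, and hence at $(1,0)$ at time 2. At time 2, agent $Y$ must be at $(1,0)$ or $(2,0)$, so it is at $(2,0)$. Likewise $Z$ must be at $(2,0)$ or $(2,1)$, so it is at $(2,1)$. Then $Z$ was at $(2,0)$ at time 1. Thus $X$ and $Z$ occupy the ends of both positive wires at time 1.

So the wire of every false literal has its variable end occupied at time 1. Each clause agent occupies the clause end of some wire, and the literal of that wire must be true. ∎

### 3.5 Flowtime for labeled agents

**Counters.** A *counter system* has $p$ counters with values in $[n]$ and a list of $m$ *comparisons*. Each comparison has the form $f(w_a)\le g(w_b)$, where $a<b$ are counters and $f,g:[n]\to[n]$ are given by tables. A *run* is a coordinatewise nondecreasing sequence $w^1,\dots,w^m\in[n]^p$ in which $w^c$ satisfies comparison $c$.

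**Lemma 3.** *From a graph and an integer $\kappa$ we can compute in polynomial time a counter system with $p,m\le\kappa^{O(1)}$ and the following properties. If the graph has a $\kappa$-clique, there is a constant run. If it has none, there is no run.*

*Proof.* We may assume that the graph has no isolated vertices, that it has at least $\kappa$ vertices, and that $\kappa\ge3$. Number the ordered pairs of adjacent vertices $1,\dots,n$. The vertices can then be given distinct numbers in $[n]$ as well.

For each pair $s<t$ in $[\kappa]$, create counters $u_{st}$ and $\bar u_{st}$. The value of $u_{st}$ names the $s$th and $t$th vertices of the clique. List three groups of comparisons, in this order:

1. $n+1-u_{st}\le\bar u_{st}$ for all $s<t$.
2. For every two pairs that share an index, two comparisons that together say that their $u$-counters name the same vertex for that index.
3. $u_{st}\le n+1-\bar u_{st}$ for all $s<t$.

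If a comparison has its counters in the wrong order, rewrite $f\le g$ as $n+1-g\le n+1-f$.

A clique gives a constant run with $\bar u_{st}=n+1-u_{st}$. In any run, the first and third groups force $u_{st}+\bar u_{st}=n+1$ throughout the second group. Neither counter decreases, so both are constant there. The second group then certifies a clique. ∎

Given such a system, set
$$K=2m,\quad F=3n^2,\quad M=F+n,\quad Q=M+F+3n,$$
$$W=M+K+3n+3,\quad L=3n+K+2,\quad \Delta=pK.$$
We describe the instance using a few obstacles. Each is then replaced by an agent whose start and target are that cell. Such an agent cannot move in a monotone solution.

**Blocks.** Counter $b$ has a *block* with origin $(bW,-bW)$, which is on level 0. In coordinates relative to this origin, write $[\lambda;y]=(\lambda-y,y)$ for the cell on level $\lambda$ in row $y$. The block contains:

- *layer agents* $r(d,i)$ starting at $[-d;i]$, for each layer $d\in[K]$ and row $i\in[n]$;
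- one more layer agent $r(1,0)$, starting at $[-1;0]$;
- a *guard* with start $[-2;0]$ and target $[-1;0]$;
- obstacles at $[0;0]$ and at $[-d;n+1]$ for $0\le d<K$.

Layer $2c$ is *active* in the two blocks of comparison $c$. All other layers are *idle*. Let $x_i=2(n+1-i)$. The target of $r(1,i)$ is $(x_i-1,i+1)$, for $0\le i\le n$. In an idle layer $d\ge2$, the target of $r(d,i)$ is $(x_i+1,n+d)$.

All cells named so far lie on levels less than $L$ and in relative columns $-K-n,\dots,2n+1$.

**Tests.** Let comparison $c$ be $f(w_a)\le g(w_b)$. Write $A_i$ for the agent $r(2c,i)$ of block $a$, and $B_j$ for the agent $r(2c,j)$ of block $b$.

Add *spacers* $S_1,\dots,S_M$, where $S_s$ starts on level $-(2c+1)$ in absolute column $aW+2n+1+s$. These columns lie strictly between those of blocks $a$ and $a+1$, even after one move to the right.

The targets of these agents lie in a *test zone*. Its origin has column $U_c=(p+1)W+c(Q+n+1)$ and level $L'=L+U_m+Q$. Relative to this origin, the targets are:

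- $(\alpha_i,i)$ for $A_i$, where $\alpha_i=3nf(i)$;
- $(\beta_j,j)$ for $B_j$, where $\beta_j=M+3ng(j)+2n+j$;
- $(Q,\ n+M+1-s)$ for $S_s$.

We have $0<\alpha_i\le F$ and $M<\beta_j\le Q$, and the $\beta_j$ are distinct. Moreover,
$$f(i)\le g(j)\ \Rightarrow\ \beta_j-\alpha_i>M+2n,\qquad f(i)>g(j)\ \Rightarrow\ \beta_j-\alpha_i\le M.\tag{1}$$
Each zone uses the relative columns $-n,\dots,Q$. These ranges are disjoint for different zones.

**Lemma 4.** *A monotone solution with at most $\Delta$ waits yields a run.*

*Proof.* The $nK+1$ layer agents of a block must cross level 0 through the $n$ cells $[0;1],\dots,[0;n]$. At most $n$ of them reach that level at any one time. So the times at which they reach it sum to at least $n(1+\dots+K)+K+1$. Without waits, the sum would be $n(1+\dots+K)+1$. Each block therefore needs $K$ waits by its layer agents. Since $\Delta=pK$, each block has exactly $K$ such waits, and no other agent waits.

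In the first step the guard moves to $[-1;0]$, which forces $r(1,0)$ to $[0;1]$. The other $n$ agents of layer 1 have only $n-1$ cells to move to, so one of them waits.

Suppose that $r(d,i)$ waits in the first step, where $d<K$. The $n-i+1$ agents $r(d+1,i),\dots,r(d+1,n)$ can then move only to the $n-i$ cells $[-d;i+1],\dots,[-d;n]$. So one of them also waits in the first step.

This accounts for all $K$ waits. Hence exactly one agent in each layer waits, it does so only in the first step, and its row is nondecreasing in $d$. Let $w^c_b$ be this row for layer $2c$ of block $b$.

Consider comparison $c$, and put $i=w^c_a$ and $j=w^c_b$. At time 1, the agents $A_i$ and $B_j$ and the $M$ spacers are all on level $-2c$, with the spacers between $A_i$ and $B_j$. None of them waits afterwards. They therefore stay on a common level, in the same order, until one of them arrives.

The first to arrive is $A_i$, since its target has relative level at most $F+n=M$ and the other targets have larger levels. At that time the relative column of $B_j$ is at least $\alpha_i+M+1$. It is also at most $\beta_j$, because $B_j$ cannot move left. By (1), $f(i)\le g(j)$. ∎

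**Lemma 5.** *A constant run yields a monotone solution with exactly $\Delta$ waits.*

*Proof.* Let the run have value $(z_1,\dots,z_p)$. In block $b$, the $K$ layer agents in row $z_b$ wait in the first step. There are no other waits.

An agent on level $\lambda$ at time $t$ has *offset* $t-\lambda$. Its offset is constant from time 1 until it arrives. So it suffices to give routes such that, from time 1 on, agents of equal offset have disjoint routes and no agent visits another's target.

*Up to level $L$.* In a block with value $z$, the agents $r(1,i)$ with $i<z$ first move down to $[0;i+1]$. All other layer agents go right until they reach level 0. The guard moves to its target in the first step.

From $[0;i]$, an agent follows *lane $i$*, which goes right to $(x_i,i)$ and then down to level $L$. The lanes are disjoint, because $x_i$ decreases with $i$. The agents in lane $i\ne z$ have offsets $1,\dots,K$, one each. Those in lane $z$ have offsets $1,\dots,K+1$, one each.

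No target lies on a lane. The target of $r(1,i)$ is one step below lane $i$ and one step to the right of lane $i+1$, whenever these lanes exist. Every other idle agent has its target one step to the right of its lane. So each idle agent can step off its lane to its target.

Spacers go straight down to level $L$, in columns that no block uses. Spacers of different comparisons have different offsets.

*Inside a test zone.* Only active agents and spacers reach level $L$. Those of comparison $c$ have offset $2c$ or $2c+1$, so different comparisons have different offsets. Fix a comparison, and put $i=z_a$ and $j=z_b$. We describe the routes from level $L'$ on, in the coordinates of the zone.

The agents of offset $2c$ are the $A_h$ with $h\ne i$ and the $B_h$ with $h\ne j$.

- $A_h$ enters in column $-h$, hence in row $h$, and goes right to its target.
- $B_h$ enters in column $M+1-h$, goes down to row $h$, and goes right to its target.

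The routes of the $A_h$ lie in distinct rows and in columns at most $F$. The routes of the $B_h$ are nested and lie in columns greater than $F$. So all these routes are disjoint. Columns $F+1,\dots,M$ contain no target, so no route visits another agent's target.

The agents of offset $2c+1$ are $A_i$, the spacers, and $B_j$. By (1), we can choose columns $\gamma_1<\dots<\gamma_M$ strictly between $\alpha_i$ and $\beta_j$ that avoid all the values $\alpha_h$ and $\beta_h$.

- $A_i$ enters in column $-i$ and goes right to its target.
- $S_s$ enters in column $\gamma_s$, goes down to the row of its target, and goes right.
- $B_j$ enters in column $\beta_j$ and goes down to its target.

The spacers' routes are nested, and their horizontal parts lie below row $n$. So these routes are also disjoint. They avoid all other targets, by the choice of the $\gamma_s$ and because the $\beta_h$ are distinct.

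*Between levels $L$ and $L'$.* This region has no targets or obstacles. Suppose an agent is in absolute column $x$ on level $L$ and must enter its zone in absolute column $x'$. The choice of $U_c$ and $L'$ gives $0\le x'-x\le L'-L$. Let the agent go right and then down, so that its column on level $L+t$ is $\min(x+t,x')$. Agents of equal offset have the same strict order on levels $L$ and $L'$. By this formula they keep that order in between. ∎

*Proof of Theorem 1(iv).* The grid and the number of agents are polynomial in $n$, $p$ and $m$. By Lemmas 3–5, a monotone solution of flowtime at most $\Lambda+\Delta$ exists exactly when the graph has a $\kappa$-clique. Since $\Delta=2pm\le\kappa^{O(1)}$, the reduction proves both NP-hardness and W[1]-hardness. ∎

## 4 Efficient Algorithms for Restricted Cases

We now show that, for two directions, the bounds in Theorem 1(ii) and (iii) cannot be lowered and $\Delta$ cannot be fixed in (iv), unless P = NP.

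**Theorem 2.** *Let $G$ be a grid with holes on which agents may move only right and down.*

*(i) In polynomial time one can decide whether makespan at most 1 is achievable, for any number of teams, and whether makespan at most 2 is achievable, for labeled agents.*

*(ii) For labeled agents, one can find a solution of flowtime at most $\Lambda+\Delta$, or report that none exists, in time $(N|V|)^{O(\Delta+1)}$.*

Agents that move monotonically cannot exchange cells, so part (i) is bipartite matching. For makespan 1, match the agents to targets of their teams that they can reach in at most one move. For makespan 2, match each agent to a cell for time 1 that is at most one move after its start and at most one move before its target. We turn to part (ii).

**Preliminaries.** The waits of an agent cut its route into *legs*. A wait at cell $v$ ends one leg at $v$ and begins the next at $v$. A leg may be a single cell. Number the legs from 0, and give leg $j$ of an agent with start $s$ the *offset* $j-\ell(s)$. On a leg of offset $d$, the agent visits cell $v$ at time $\ell(v)+d$.

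It follows that a family of routes is collision-free exactly when both of the following hold:

(a) Legs of equal offset are disjoint.

(b) A leg of offset $d$ avoids the target of every agent whose last leg has offset less than $d$.

**Algorithm.** Enumerate all lists of at most $\Delta$ waits, each given by an agent and a cell. There are at most $(N|V|+1)^\Delta$ lists. A list determines the endpoints and offset of every leg. It also determines the cells forbidden by (b). So each offset $d$ can be handled separately.

There are at most $N$ legs of offset $d$. Those that are first legs of their agents all begin on level $-d$; sort them by column. At most $\Delta$ other legs remain. Try each of the at most $N^\Delta$ ways to insert them into this order.

Given an order, route the legs one at a time. A cell is *available* if it is not an obstacle, is not forbidden by (b), and lies strictly to the right of all cells on its level used by earlier legs of this offset. Give the current leg the leftmost monotone path of available cells between its endpoints. If there is no such path, reject the order.

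A leftmost path exists whenever some path does, because the levelwise minimum of two such paths is another one. To find it, move down whenever the endpoint remains reachable. The algorithm accepts a list if every offset has an order that succeeds.

**Correctness.** Any output satisfies (a) and (b) and has at most $\Delta$ waits. For the converse we need the following standard property of monotone curves.

**Lemma 6.** *Pairwise disjoint monotone paths can be linearly ordered so that, whenever two of them share a level, the earlier one is to the left.*

*Proof.* Write $P\prec P'$ if the two paths share a level and $P$ is to the left there. This does not depend on the shared level. Suppose that $\prec$ has a cycle, and take a shortest one. It has at least three paths.

Let $P$ be a path on the cycle whose last level $\lambda$ is smallest. Its predecessor and successor each share a level with $P$ and end no earlier, so both meet level $\lambda$. On that level the predecessor is left of $P$ and the successor is right of $P$. We can therefore remove $P$ from the cycle, a contradiction. ∎

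Now suppose that a solution with at most $\Delta$ waits exists. The algorithm tries its list of waits and, for each offset, an order of its legs given by Lemma 6.

We claim by induction that each leg chosen by the algorithm lies weakly to the left of the corresponding leg of the solution. On every shared level, the solution's next leg lies strictly to the right of its earlier legs, and hence of the algorithm's earlier legs. So all its cells are available. The search therefore succeeds and returns a path weakly to its left.

Thus the algorithm accepts. Each order takes polynomial time, which proves Theorem 2. ∎

## 5 Discussion and Conclusion

Opposing traffic is not needed for the hardness of time-optimal MAPF on grids. Two perpendicular directions suffice for both objectives, even without obstacles. With one direction the problem is trivial, since agents keep their order along each line and never need to wait.

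For labeled flowtime, the number of directions determines the role of $\Delta$. With three directions, $\Delta=0$ is already NP-hard (Geft 2023). With two, each fixed $\Delta$ is tractable, but no algorithm runs in time $h(\Delta)\cdot\mathrm{poly}(|V|)$ for a computable $h$ unless FPT = W[1]. The tractability at $\Delta=0$ also depends on the labels. By Theorem 1(i), letting the agents choose their targets makes that problem NP-complete on grids with holes.

Theorem 1 also applies to the usual four-direction model on obstacle-free grids. Unless P = NP, the makespan there cannot be approximated in polynomial time within a factor below $3/2$ for two teams, or below $4/3$ for labeled agents.

The solutions built for parts (i) and (ii) never move an agent into a cell that is being vacated. Those parts therefore hold even if such moves are forbidden. The proofs of (iii) and (iv) do use these moves.

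Two cases are not addressed here: labeled makespan 2 with three or four directions, and anonymous flowtime on obstacle-free grids.

## References

- Banfi, J.; Basilico, N.; and Amigoni, F. 2017. Intractability of time-optimal multirobot path planning on 2D grid graphs with holes. *IEEE Robotics and Automation Letters* 2(4).
- Bodlaender, H. L.; Groenland, C.; Nederlof, J.; and Swennenhuis, C. M. F. 2021. Parameterized problems complete for nondeterministic FPT time and logarithmic space. *FOCS*.
- Dahlhaus, E.; Johnson, D. S.; Papadimitriou, C. H.; Seymour, P. D.; and Yannakakis, M. 1994. The complexity of multiterminal cuts. *SIAM Journal on Computing* 23(4).
- Dasler, P.; and Mount, D. M. 2015. On the complexity of an unregulated traffic crossing. arXiv:1505.00874.
- Demaine, E. D.; Fekete, S. P.; Keldenich, P.; Meijer, H.; and Scheffer, C. 2019. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM Journal on Computing* 48(6).
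- Downey, R. G.; and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.
- Eiben, E.; Ganian, R.; and Kanj, I. 2023. The parameterized complexity of coordinated motion planning. *SoCG*. arXiv:2312.07144.
- Fioravantes, F.; Knop, D.; Křišťan, J. M.; Melissinos, N.; and Opler, M. 2024. Exact algorithms and lowerbounds for multiagent pathfinding: Power of treelike topology. *AAAI*. arXiv:2312.09646.
- Geft, T. 2023. Fine-grained complexity analysis of multi-agent path finding on 2D grids. *SoCS*. arXiv:2305.16303.
- Geft, T. 2026. Hardness of multi-agent path finding on trees: A unified approach. *ESA*. arXiv:2606.06686.
- Geft, T.; and Halperin, D. 2022. Refined hardness of distance-optimal multi-agent path finding. *AAMAS*. arXiv:2203.07416.
- Lichtenstein, D. 1982. Planar formulae and their uses. *SIAM Journal on Computing* 11(2).
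- Ma, H. 2026. Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard. arXiv:2608.28658.
- Tamassia, R. 1987. On embedding a graph in the grid with the minimum number of bends. *SIAM Journal on Computing* 16(3).
- Tan, X.; and Bercher, P. 2023. Intractability of optimal multi-agent pathfinding on directed graphs. *ECAI*.
- Tan, X.; and Grastien, A. 2025. Inapproximability of optimal multi-agent pathfinding problems. *AAAI*.
- Yu, J. 2016. Intractability of optimal multirobot path planning on planar graphs. *IEEE Robotics and Automation Letters* 1(1).
- Yu, J.; and LaValle, S. M. 2013. Multi-agent path planning and network flow. *Algorithmic Foundations of Robotics X*.
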